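# Early costly exclusion leads to an attracting heteroclinic cycle in replicator dynamics: a proof with one Lyapunov function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groups can defend a public good by expelling those who do not pay for it. Liu, Xiao, Chen and Szolnoki modelled this in a repeated public goods game and showed that early exclusion produces an asymptotically stable heteroclinic cycle of cooperators, defectors and excluders. Their argument is local and relies on a quoted stability criterion. In this work we give a short, self-contained proof based on one monotone function. The setting is theirs: replicator dynamics without mutation, positive monitoring and exclusion costs, and an exclusion round that is at most the mean number of rounds and below an explicit threshold. Under these assumptions the same function shows that the interior equilibrium is unstable and that every other orbit is attracted to the cycle. In particular, the interior limit cycle reported for this model does not exist, and the oscillations instead approach the boundary of the simplex.

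## 1. Introduction

A public good is open to exploitation by anyone who can enjoy it without contributing [1]. One remedy is to deny such individuals access. Sasaki and Uchida [2] showed that this kind of social exclusion can establish cooperation in one-shot public goods games, even when excluders are initially rare.

If excluders must also pay to monitor their group, the three strategies can dominate one another cyclically: defectors displace cooperators, excluders displace defectors, and cooperators displace excluders. Liu, Wang, Chen and Perc [3] found such a cycle in the one-shot game. Liu, Xiao, Chen and Szolnoki [4] then treated repeated interactions. Their main theorem states that, in an infinite population with positive costs and sufficiently early exclusion, the boundary of the simplex is an asymptotically stable heteroclinic cycle.

Both papers obtain this by computing eigenvalues at the vertices and quoting a general criterion for cycles of saddles. The interior equilibrium needs a separate and longer Jacobian calculation. These local arguments do not determine what happens between that equilibrium and the boundary, where both papers report a limit cycle.

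In this work we replace the local analysis by a single identity. We use the coordinates that Hauert, De Monte, Hofbauer and Sigmund [5] introduced for optional public goods games. In them we write down a function that vanishes at the interior equilibrium, tends to infinity at the boundary, and never decreases along orbits. This proves the theorem of [4] on its whole parameter range, identifies the basin of the cycle, and excludes limit cycles in that range. Only elementary facts about ordinary differential equations are used.

## 2. Model and Methods

**(a) The repeated game.**
We use the model of [4]. Groups of $N\ge2$ players are drawn at random from an infinite population of cooperators ($C$), defectors ($D$) and excluders ($E$). Types $C$ and $E$ contribute $c$ in each round, and the pool is multiplied by $F$ and shared. An excluder pays $\sigma$ for monitoring. In round $\varsigma$ it expels all defectors from its group, at a cost $c_E$ for each. As in [4], payoffs are evaluated at the mean number of rounds $r=1/(1-w)$, where $w\in[0,1)$ is the continuation probability. Throughout we assume

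$$1<F<N,\qquad c>0,\qquad c_E>0,\qquad \sigma>0,\qquad \varsigma\ge1. \tag{1}$$

Put $n=N-1$, $g=Fc/N$ and $m=r-\varsigma+1$. Let $N_D$ and $N_E$ count the defectors and excluders among the $n$ co-players of a focal player. For $\varsigma\le r$ the payoffs are

$$
\begin{aligned}
\pi_C&=\begin{cases} g(N-N_D)(\varsigma-1)+Fcm-rc, & N_E\ge1,\\ g(N-N_D)r-rc, & N_E=0,\end{cases}\\
\pi_D&=\begin{cases} g(n-N_D)(\varsigma-1), & N_E\ge1,\\ g(n-N_D)r, & N_E=0,\end{cases}\\
\pi_E&=g(N-N_D)(\varsigma-1)+Fcm-rc-c_EN_D-\sigma .
\end{aligned}\tag{2}
$$

For $\varsigma>r$ nobody is expelled. The second expressions for $\pi_C$ and $\pi_D$ then hold in every group, and $\pi_E=\pi_C-\sigma$.

**(b) Replicator dynamics.**
Let $x,y,z$ be the frequencies of $C,D,E$, and let $P_i$ be the mean of $\pi_i$ over independently sampled co-players. The replicator equation [6] is

$$\dot x=x(P_C-\bar P),\qquad \dot y=y(P_D-\bar P),\qquad \dot z=z(P_E-\bar P), \tag{3}$$

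where $\bar P=xP_C+yP_D+zP_E$. This is a polynomial system on the simplex $S_3=\{x,y,z\ge0,\ x+y+z=1\}$. It leaves the interior and each edge invariant. We write $\Gamma$ for the boundary of $S_3$, and name each vertex after its strategy.

A compact invariant set *attracts* an orbit if the distance from the solution to the set tends to zero. The set is *stable* if each of its neighbourhoods contains a forward invariant neighbourhood. It is *asymptotically stable* if it is stable and attracts all nearby orbits. The *$\omega$-limit set* of an orbit consists of its accumulation points as $t\to\infty$. It is nonempty, closed and invariant, by compactness and continuous dependence on initial data.

## 3. Results

The outcome depends on the two thresholds found in [4]:

$$\varsigma_1=1+\frac{N[(F-1)rc-\sigma-(N-1)c_E]}{(N-1)Fc},\qquad \varsigma_2=1+\frac{N[(F-1)rc-\sigma]}{(N-1)Fc}.$$

Complete proofs are given in the Supplementary Material below.

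**(a) Evolutionary dynamics under early exclusion.**

**Theorem 1.** *Assume (1), $\varsigma\le r$ and $\varsigma\le\varsigma_1$. Then system (3) has the following properties.*

1. *The boundary $\Gamma$ is a heteroclinic cycle $C\to D\to E\to C$. The equilibria are the three vertices and one interior point $Q$, and all four are unstable.*
2. *The cycle $\Gamma$ is asymptotically stable and attracts every orbit except $Q$. In particular, there is no nonconstant periodic orbit.*
3. *If $\varsigma<\varsigma_1$, every interior orbit except $Q$ has all of $\Gamma$ as its $\omega$-limit set. Along such an orbit, each of $x,y,z$ has lower limit $0$ and upper limit $1$.*

The condition $\varsigma\le r$ is also the standing assumption of the stability analysis in [4], where the cycle is shown to be asymptotically stable for $\varsigma<\varsigma_1$. Theorem 1 adds the global statements and the stability of the cycle at $\varsigma=\varsigma_1$. The parameters of Fig. 1 of [4] are $N=5$, $F=3$, $c=1$, $c_E=0.4$, $w=0.9$ and $\sigma=0.1$. They give $\varsigma_1=8.625$, so the theorem covers exclusion in rounds 1 to 8.

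**(b) Evolutionary dynamics under late exclusion.**
The same calculation recovers the other regimes analysed in [4].

**Proposition 2.** *Assume (1).*

1. *If $\varsigma_1<\varsigma\le r$, then $D$ is asymptotically stable and every other equilibrium is unstable. The open edge $DE$ contains an equilibrium exactly when $\varsigma<\varsigma_2$.*
2. *If $\varsigma>r$, then $D$ is asymptotically stable and attracts every orbit with $y(0)>0$.*

## 4. Discussion

The proof rests on one observation. In suitable coordinates, the dynamics differ from a conservative system by a single term proportional to the exclusion cost $c_E$. That term can only push orbits outwards across the level curves of the conserved quantity. The instability of the interior equilibrium and the stability of the boundary are therefore consequences of the same inequality.

By comparison, the analysis in [4] evaluates Jacobians at up to five equilibria and uses a centre manifold at $\varsigma=\varsigma_1$. It takes from earlier literature the criterion that a planar cycle of saddles is stable when the product of their contraction-to-expansion ratios exceeds one (quoted there as Theorem 1). Proving that criterion requires an estimate of the passage near each saddle, or an argument with average Lyapunov functions [6]. The present proof uses none of these tools.

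The ingredients have clear precedents. The change of variables and the separable conserved quantity come from [5]. The closest earlier use is in [3], where they show that *pool* exclusion, whose cost does not depend on the number of defectors, gives a Hamiltonian system. Using such a quantity as a Lyapunov function for a nonconservative system is classical in predator–prey theory [7,8], and the limiting argument in Lemma 3 is LaSalle's [9]. An analogous attracting boundary cycle occurs in games with environmental feedback [10]. Our contribution is to see that this method applies to peer exclusion, through equations (S4) and (S6).

One statement of [4] has to be corrected. Its main text reports an interior limit cycle under early exclusion, which Theorem 1 rules out. The same applies to the limit cycle reported for pure peer exclusion in [3], which is the case $r=\varsigma=1$. For $\varsigma\le r$ and $\varsigma<\varsigma_1$, the conclusion that the frequencies oscillate forever is correct, but each strategy comes arbitrarily close to extinction along the way. Our results concern equation (3) only. They do not address the models with mutation or finite populations that are also studied in [4].

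---

# Supplementary Material

Sections S1 and S2 reduce the equations and locate the equilibria. Section S3 constructs the Lyapunov function. Sections S4 and S5 prove Theorem 1 and Proposition 2. We assume $\varsigma\le r$ until the last paragraph.

## S1. Deterministic replicator dynamics

Define the constants

$$a=r(c-g)>0,\qquad B=gnm>0,\qquad k=nc_E>0,\qquad b=B-a.$$

Since $b=(F-1)rc-gn(\varsigma-1)$, we have

$$b-\sigma-k=gn(\varsigma_1-\varsigma),\qquad b-\sigma=gn(\varsigma_2-\varsigma). \tag{S1}$$

Only payoff differences matter. Let $I=1$ if $N_E=0$, and $I=0$ otherwise. Subtracting in (2) gives

$$\pi_D-\pi_C=BI-b,\qquad \pi_C-\pi_E=\sigma+c_EN_D-gmN_DI .$$

Put $s=x+y$. The means of $I$, $N_D$ and $N_DI$ are $s^n$, $ny$ and $nys^{n-1}$. For the last of these, note that $ys^{n-1}$ is the probability that a given co-player is a defector and none of the others is an excluder. Hence

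$$P_D-P_C=Bs^n-b,\qquad P_C-P_E=\sigma+ky-Bys^{n-1}. \tag{S2}$$

On the three edges this becomes

$$P_D-P_C=a\ \text{ on } CD,\qquad P_E-P_D=b-\sigma-ky\ \text{ on } DE,\qquad P_C-P_E=\sigma\ \text{ on } EC. \tag{S3}$$

In the interior put $u=y/s$, so that $(u,s)$ ranges over $(0,1)^2$. By (3),

$$\frac{d}{dt}\ln\frac yx=P_D-P_C,\qquad \frac{d}{dt}\ln\frac sz=(P_C-P_E)+u(P_D-P_C).$$

Now substitute (S2), using $y/x=u/(1-u)$, $z=1-s$ and $y=us$. The two terms $Bus^n$ in the second equation cancel, leaving

$$\frac{\dot u}{u(1-u)}=Bs^n-b,\qquad \frac{\dot s}{s(1-s)}=\sigma-(b-ks)u. \tag{S4}$$

## S2. Equilibrium points

The vertices are equilibria. By (S3), the open edges $CD$ and $EC$ are single orbits, running from $C$ to $D$ and from $E$ to $C$. On $DE$,

$$\dot y=ky(1-y)(y-\xi),\qquad \xi=(b-\sigma)/k .$$

By (S1), this open edge contains an equilibrium exactly when $\varsigma_1<\varsigma<\varsigma_2$, and that equilibrium repels along the edge. If $\varsigma\le\varsigma_1$, then $\xi\ge1$ and the open edge is a single orbit from $D$ to $E$.

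By (S4), an interior equilibrium requires $b>0$. In that case put

$$\alpha=(b/B)^{1/n}\in(0,1),\qquad \lambda=b-k\alpha .$$

An interior equilibrium then exists exactly when $\lambda>\sigma$, and it is the single point $Q$ with $(u,s)=(\sigma/\lambda,\alpha)$. If $\varsigma\le\varsigma_1$, then $b\ge\sigma+k$, so $Q$ exists.

## S3. The Lyapunov function

Suppose that $Q$ exists. On the interior of $S_3$ define

$$H(u,s)=\int_{\sigma/\lambda}^{u}\frac{\lambda v-\sigma}{v(1-v)}\,dv+\int_{\alpha}^{s}\frac{Bv^n-b}{v(1-v)}\,dv . \tag{S5}$$

Each numerator is strictly increasing on $[0,1]$ and vanishes at the lower limit of integration, which lies in $(0,1)$. So each integral is positive away from that limit, and diverges to $+\infty$ as its upper limit tends to $0$ or $1$. Thus $H(Q)=0$, $H>0$ elsewhere, and each set $K_h=\{H\le h\}$ is a compact subset of the interior.

**Lemma 3.** *If $Q$ exists, then along every other interior orbit $H$ is nondecreasing and tends to $\infty$. In particular, $Q$ is unstable.*

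*Proof.* By (S4),

$$\dot H=(Bs^n-b)\big[(\lambda u-\sigma)+\sigma-(b-ks)u\big]=kBu\,(s^n-\alpha^n)(s-\alpha)\ \ge\ 0, \tag{S6}$$

with equality only when $s=\alpha$.

Suppose that $H$ has a finite limit $h$ along an interior orbit other than $Q$. Then $h>0$, and the forward orbit stays in $K_h$. Its $\omega$-limit set therefore contains an interior solution on which $H\equiv h$. On that solution (S6) forces $s\equiv\alpha$, and the second equation of (S4) then forces $u\equiv\sigma/\lambda$. Hence $h=H(Q)=0$, a contradiction.

So orbits starting arbitrarily close to $Q$ leave its neighbourhood $K_1$, and $Q$ is unstable. ∎

## S4. Heteroclinic cycle

*Proof of Theorem 1.* **Part 1.** Section S2 gives the cycle and the list of equilibria. Each vertex is unstable because an edge orbit leaves it, and $Q$ is unstable by Lemma 3.

**Part 2.** Let $U$ be an open neighbourhood of $\Gamma$ in $S_3$. Its complement is a compact subset of the interior, so it lies in some $K_h$ with $h\ge0$. Then $S_3\setminus K_h$ is a neighbourhood of $\Gamma$ contained in $U$. By Lemma 3 and the invariance of $\Gamma$, this neighbourhood is forward invariant, and every orbit except $Q$ enters it. Since $U$ was arbitrary, $\Gamma$ is stable and attracts every orbit except $Q$. A nonconstant periodic orbit would therefore lie in $\Gamma$, which contains none.

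This completes the proof of the theorem of [4]. It remains to prove the additional statement about oscillations.

**Part 3.** Let $\Omega\subseteq\Gamma$ be the $\omega$-limit set of an interior orbit other than $Q$. Being closed and invariant, $\Omega$ contains the closure of every open edge that it meets. In particular it contains a vertex. It therefore suffices to show that, for every vertex in $\Omega$, the open edge leaving that vertex meets $\Omega$.

At such a vertex, let $p$ be the frequency of the next strategy in the cycle and $q$ that of the previous one. By (S3) and $b>\sigma+k$, the per capita growth rate of $p$ at the vertex is positive and that of $q$ is negative. Hence there are $\delta>0$ and $0<\varepsilon<1/2$ such that

$$\dot p\ge\delta p,\qquad \dot q\le0\qquad\text{whenever } p,q\le\varepsilon .$$

The orbit visits this box at arbitrarily late times. After each visit it stays in the box until $p=\varepsilon$, which happens in finite time. So $\Omega$ contains a point with $p=\varepsilon$ and $q\le\varepsilon$. This point lies in $\Gamma$ and has $1-p-q>0$, so $q=0$. It thus belongs to the outgoing open edge, and $\Omega=\Gamma$. The lower and upper limits follow because $\Omega$ contains all three vertices. ∎

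## S5. The stability of equilibria under late exclusion

*Proof of Proposition 2.* Let $\varsigma_1<\varsigma\le r$. By (S3), the per capita growth rates of $x$ and $z$ at $D$ are $-a$ and $b-\sigma-k$. Both are negative, the second by (S1). Hence $x+z$ decreases exponentially near $D$, and $D$ is asymptotically stable. Section S2 gives the condition for an equilibrium on the open edge $DE$, and shows that it, $C$ and $E$ are unstable. If $Q$ exists, it is unstable by Lemma 3.

Finally, let $\varsigma>r$. Then $P_D-P_C=a$ and $P_D-P_E=a+\sigma$ everywhere, so $\dot y\ge ay(1-y)$. Thus $y$ is nondecreasing, and it tends to $1$ whenever $y(0)>0$. ∎
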